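# A Short Existence Proof for the Optimal Control of a Regularized Phase-Field Fracture Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the optimal control problem of Neitzel, Wick, and Wollner for a time-discrete phase-field fracture model with penalized irreversibility. Their existence theorem for a global minimizer is proved by an elementary argument that needs no cutoff in the energy, no reduced energy, and no elliptic regularity theory. All regularization parameters are fixed, and the initial phase field takes values in $[0,1]$. The argument applies on bounded Lipschitz domains in two and three dimensions. As a supplement, for planar Gröger-regular domains, known $W^{1,p}$-estimates are used to recover the regularity of the states and, if the linearized state operator is injective, the first order necessary conditions.

**Key words.** optimal control, phase-field fracture, existence of minimizers, strong convergence, truncation

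**AMS subject classifications.** 49J20, 49K20, 74R10

## 1. Introduction

This paper gives a short proof that a regularized fracture evolution, driven by boundary forces, admits an optimal control. The result is due to Neitzel, Wick, and Wollner [15, Theorem 4.3], who proved it on planar domains that are regular in the sense of Gröger.

The model originates in the variational theory of brittle fracture [6] and its phase-field approximation [1, 3]. After [15], the limit in the penalty parameter was studied in [16], higher differentiability of the states in [9], second order conditions in [11], and SQP methods in [17]. See also the recent thesis [10].

The obstacle to existence is the term $\varphi\,\mathbb Ce(u):e(u)$ in the phase-field equation. It is quadratic in the strain, so weak convergence does not identify its limit. Moreover, even for bounded $\varphi$ it is a priori only in $L^1$, whereas the test functions range over $H^1$. In [15], this is resolved by introducing a family of energies with a cutoff, eliminating the displacement, and invoking two substantial results. These are the $W^{1,p}$-theory for elasticity of Herzog, Meyer, and Wachsmuth [12], and the continuity properties of reduced damage energies of Knees, Rossi, and Zanini [14], which themselves rest on higher integrability.

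We replace all of this by two observations. First, the elasticity equation turns weak convergence of the displacements into strong convergence in $H^1$. Hence the quadratic term converges in $L^1$, which suffices for bounded test functions. Second, this term is nonnegative, so monotone convergence extends the limit equation to all test functions. The complete proof consists of Lemma 4.1 and Theorem 4.2. Its only analytic prerequisites are Korn's inequality, the compact Sobolev and trace embeddings, and basic integration theory. For this reason it also covers three dimensions.

The individual devices are not new. The bounds on the phase field are obtained by sign tests of Stampacchia type [13], as in [15, Lemma 4.1 and Corollary 4.2]. Deducing strong convergence from coercivity is a textbook argument and is familiar for Ambrosio-Tortorelli energies, see, e.g., [5, 7]. Critical points of such energies are defined with bounded test functions in, e.g., [2]. The passage to unbounded test functions is an easy case of an idea of Brezis and Browder [4]. Our contribution is to show that these devices alone prove the theorem. We are not aware of an earlier proof that avoids higher integrability.

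Sections 2 and 3 fix the model and the control problem. Section 4 contains the existence proof, followed by the accompanying statements of [15] on solvability and regularity. Sections 5 and 6 are a supplement, in which we derive the optimality system of [15, Theorem 6.1] in two dimensions under the same injectivity assumption. The quadratic subproblems and computations of [15] are not revisited.

## 2. The Phase-Field Fracture Model and its Relaxation

### 2.1. Notation

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Bi-Lipschitz boundary charts are allowed, so the domains of [15] are included. The boundary is the disjoint union of $\Gamma_D$ and $\Gamma_N$, both of positive surface measure. A subscript $D$ indicates zero trace on $\Gamma_D$, and we put
$$V:=H^1_D(\Omega;\mathbb R^d)\times H^1(\Omega),\qquad Q:=L^2(\Gamma_N;\mathbb R^d).$$
The norms of $L^2$, $L^s$, and $W^{1,s}$ are $\|\cdot\|$, $\|\cdot\|_{0,s}$, and $\|\cdot\|_{1,s}$. We write $(f_1,f_2)$ for the integral over $\Omega$ of the product of $f_1$ and $f_2$ whenever it is integrable, and add a subscript for integrals over $\Gamma_N$. The letter $c$ stands for positive constants.

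The strain is $e(u)=\frac12(\nabla u+\nabla u^T)$. The elasticity tensor $\mathbb C$ is bounded, measurable, symmetric, and uniformly positive definite on symmetric matrices. We use the following standard facts.

* The embedding $H^1(\Omega)\subset L^4(\Omega)$ and the trace map $H^1(\Omega)\to L^2(\Gamma_N)$ are compact.
* Korn's inequality $c\|v\|_{1,2}^2\le(\mathbb Ce(v),e(v))$ holds on $H^1_D(\Omega;\mathbb R^d)$.
* By dominated convergence, for $1\le s<\infty$,
$$a_k\to a\ \text{a.e.},\quad |a_k|\le c,\quad f_k\to f\ \text{in }L^s\quad\Longrightarrow\quad a_kf_k\to af\ \text{in }L^s. \tag{2.1}$$

### 2.2. The Regularized Problem

Fix $G_c,\varepsilon,\gamma>0$, $\kappa\in(0,1)$, a number $M$ of time steps, and $\varphi^0\in H^1(\Omega)$ with $0\le\varphi^0\le1$. Set $g(\varphi):=(1-\kappa)\varphi^2+\kappa$. Given a force $q^i\in Q$ and the previous phase field $\varphi^{i-1}$, the energy of step $i$ is the functional $E^i:V\to\mathbb R\cup\{+\infty\}$,
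$$E^i(u,\varphi):=\frac12\int_\Omega g(\varphi)\,\mathbb Ce(u):e(u)\,dx-(q^i,u)_{\Gamma_N}+\frac{G_c}{2\varepsilon}\|1-\varphi\|^2+\frac{G_c\varepsilon}{2}\|\nabla\varphi\|^2+\frac\gamma4\|(\varphi-\varphi^{i-1})^+\|_{0,4}^4 .$$
The last term penalizes healing of the crack. With the abbreviation
$$h^i:=\frac{G_c}{\varepsilon}(\varphi^i-1)+(1-\kappa)\,\varphi^i\,\mathbb Ce(u^i):e(u^i)+\gamma\big[(\varphi^i-\varphi^{i-1})^+\big]^3, \tag{2.2}$$
the Euler-Lagrange equations are
$$\big(g(\varphi^i)\mathbb Ce(u^i),e(v)\big)=(q^i,v)_{\Gamma_N}, \tag{2.3}$$
$$G_c\varepsilon(\nabla\varphi^i,\nabla\psi)+(h^i,\psi)=0. \tag{2.4}$$
We say that $\mathbf u=(u^i,\varphi^i)_{i=1}^M\in V^M$ solves $(\mathrm{EL}^\gamma)$ for $q\in Q^M$ if, for every $i$ and every $(v,\psi)\in V$, the integrals in (2.3) and (2.4) exist and both equations hold. The choice $\psi=1$ shows that then $h^i\in L^1(\Omega)$. Solutions need not minimize the energies, and no uniqueness is assumed.

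## 3. The Optimization Problem

For $\alpha>0$ and $u_d\in L^2(\Omega;\mathbb R^d)^M$, the problem of [15] reads
$$\begin{aligned}&\min_{(q,\mathbf u)\in Q^M\times V^M}J(q,\mathbf u):=\frac12\sum_{i=1}^M\|u^i-u_d^i\|^2+\frac\alpha2\sum_{i=1}^M\|q^i\|_{\Gamma_N}^2\\ &\text{s.t. }\mathbf u\text{ solves }(\mathrm{EL}^\gamma)\text{ for }q.\end{aligned}\tag{NLP$^\gamma$}$$

## 4. Existence of Solutions to (NLP$^\gamma$)

We first extract what is needed from the phase-field equation and then apply the direct method.

### 4.1. The Phase-Field Equation

**Lemma 4.1.** *Fix $i$, and let $(u^i,\varphi^i)\in V$ and $\varphi^{i-1}\in H^1(\Omega)$ with $0\le\varphi^{i-1}\le1$. Suppose that $h^i\in L^1(\Omega)$ and that (2.4) holds for all $\psi\in H^1(\Omega)\cap L^\infty(\Omega)$. Then*

1. *$0\le\varphi^i\le1$ a.e.;*
2. *$\|\nabla\varphi^i\|^2\le|\Omega|/(4\varepsilon^2)$;*
3. *for every $\psi\in H^1(\Omega)$, the product $h^i\psi$ is integrable and (2.4) holds.*

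*Proof.*

1. By (2.2), $h^i>0$ where $\varphi^i>1$. Also $h^i<0$ where $\varphi^i<0$, because the penalty term vanishes there. Let $\theta:\mathbb R\to\mathbb R$ be bounded, Lipschitz, nondecreasing, and zero exactly on $[0,1]$. Testing with $\theta(\varphi^i)$ gives
$$(h^i,\theta(\varphi^i))=-G_c\varepsilon\big(\theta'(\varphi^i)\nabla\varphi^i,\nabla\varphi^i\big)\le0 .$$
The integrand on the left is positive where $\varphi^i\notin[0,1]$ and zero elsewhere. Hence $\varphi^i\in[0,1]$ a.e.

2. By part 1, $h^i\ge\frac{G_c}{\varepsilon}(\varphi^i-1)$, and $\varphi^i$ is an admissible test function. Thus
$$G_c\varepsilon\|\nabla\varphi^i\|^2=-(h^i,\varphi^i)\le\frac{G_c}{\varepsilon}(1-\varphi^i,\varphi^i)\le\frac{G_c|\Omega|}{4\varepsilon}.$$

3. Splitting $\psi$ into its positive and negative parts, we may assume $\psi\ge0$. The functions $\psi_n:=\min(\psi,n)$ increase to $\psi$, converge to it in $H^1(\Omega)$, and satisfy
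$$\Big(h^i+\frac{G_c}{\varepsilon},\psi_n\Big)=\frac{G_c}{\varepsilon}(1,\psi_n)-G_c\varepsilon(\nabla\varphi^i,\nabla\psi_n).$$
The right side has a finite limit. On the left, $h^i+G_c/\varepsilon\ge0$, so monotone convergence yields both assertions. $\square$

By induction on $i$, parts 1 and 2 hold in every time step for every solution of $(\mathrm{EL}^\gamma)$.

### 4.2. The Problem (NLP$^\gamma$)

**Theorem 4.2.** *Under the assumptions of Sections 2 and 3, the problem (NLP$^\gamma$) has a global minimizer $(q,\mathbf u)\in Q^M\times V^M$.*

*Proof.*

1. *A feasible point.* Take $q=0$ and $u=0$, so that (2.3) holds. For $i=1,\dots,M$ in turn, let $\varphi^i$ minimize the convex, coercive, continuously differentiable functional $E^i(0,\cdot)$ on $H^1(\Omega)$. Its optimality condition is (2.4).

2. *Weak limits.* Let $(q_k,\mathbf u_k)$ be a minimizing sequence. The controls are bounded since $\alpha>0$, and the phase fields are bounded in $H^1(\Omega)$ by Lemma 4.1. Testing (2.3) with $u_k^i$ and using $g\ge\kappa$ gives $\|u_k^i\|_{1,2}\le c\|q_k^i\|_{\Gamma_N}$. Along a subsequence, therefore,
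$$q_k\rightharpoonup q\ \text{in }Q^M,\qquad \mathbf u_k\rightharpoonup\mathbf u\ \text{in }V^M,\qquad \varphi_k^i\to\varphi^i\ \text{a.e. for all } i.$$
The functions $\varphi^i_k$ and $\varphi^i$ take values in $[0,1]$.

3. *Strong convergence of the displacements.* Let $w_k:=u_k^i-u^i$. Korn's inequality and equation (2.3) for $u_k^i$ give
$$c\|w_k\|_{1,2}^2\le\big(g(\varphi_k^i)\mathbb Ce(w_k),e(w_k)\big)=(q_k^i,w_k)_{\Gamma_N}-\big(g(\varphi_k^i)\mathbb Ce(u^i),e(w_k)\big).$$
The first term on the right tends to zero because the trace map is compact. So does the second, because $g(\varphi_k^i)\mathbb Ce(u^i)$ converges strongly in $L^2$ by (2.1), while $e(w_k)\rightharpoonup0$. Hence $u_k^i\to u^i$ in $H^1$.

4. *Passage to the limit.* By step 3, $\mathbb Ce(u_k^i):e(u_k^i)\to\mathbb Ce(u^i):e(u^i)$ in $L^1$. With $h_k^i$ defined by (2.2) from $\mathbf u_k$, it follows from (2.1) that
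$$g(\varphi_k^i)\mathbb Ce(u_k^i)\to g(\varphi^i)\mathbb Ce(u^i)\ \text{in }L^2,\qquad h_k^i\to h^i\ \text{in }L^1 .$$
The limit thus satisfies (2.3) for all $v$, and (2.4) for all bounded $\psi\in H^1(\Omega)$. Part 3 of Lemma 4.1 removes the restriction on $\psi$, so $(q,\mathbf u)$ is feasible. It is a minimizer since $J$ is weakly lower semicontinuous. $\square$

This completes the proof of the main theorem. Nothing below is used in it.

### 4.3. Solvability for Arbitrary Controls and Regularity

Theorem 4.2 required a state only for $q=0$. For other controls, one can minimize the energy directly, again without a cutoff.

**Proposition 4.3.** *For every $q\in Q^M$, the energies $E^1,\dots,E^M$ can be minimized successively over $V$, and the minimizers solve $(\mathrm{EL}^\gamma)$.*

*Proof.* Assume inductively that $0\le\varphi^{i-1}\le1$. The elastic energy equals
$$\frac\kappa2\big(\mathbb Ce(u),e(u)\big)+\frac{1-\kappa}2\big(\mathbb C\,\varphi e(u),\varphi e(u)\big).$$
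Hence a minimizing sequence $(u_k,\varphi_k)$ for $E^i$ is bounded in $V$, and $\varphi_ke(u_k)$ is bounded in $L^2$. Along a subsequence, $(u_k,\varphi_k)\rightharpoonup(u,\varphi)$ in $V$ and $\varphi_k\to\varphi$ in $L^4$. Then $\varphi_ke(u_k)\rightharpoonup\varphi e(u)$ in $L^{4/3}$, and hence in $L^2$. Each term of $E^i$ is a convex continuous function of $(u,\varphi)\in V$ or of $\varphi e(u)\in L^2$, so a minimizer exists.

Let $(u^i,\varphi^i)$ be any minimizer. Replacing $\varphi^i$ by its pointwise projection onto $[0,1]$ increases no term of $E^i$. It strictly decreases $\|1-\varphi^i\|$ unless $0\le\varphi^i\le1$. Therefore these bounds hold, and $h^i\in L^1(\Omega)$. We may now differentiate $E^i$ in every direction $(v,\psi)\in V$ with bounded $\psi$. This gives (2.3) and (2.4) for such directions, and Lemma 4.1 concludes the proof. $\square$

*From now on, as in [15], let $d=2$ and let $\Omega\cup\Gamma_N$ be regular in the sense of Gröger [8].* We quote two regularity results. There is $p_0>2$ such that the following holds for all $p\in[2,p_0]$, with $p'$ the conjugate exponent.

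* **(R1)** [12, Theorem 1.1 and Proposition 1.2]. For measurable $a$ with $\kappa\le a\le1$, the map $u\mapsto(a\,\mathbb Ce(u),e(\cdot))$ is an isomorphism $W_D^{1,p}\to(W_D^{1,p'})^*$. Its inverse is bounded independently of $a$.
* **(R2)** [8], applied to the regular set $\overline\Omega$. The map $\varphi\mapsto\varepsilon(\nabla\varphi,\nabla\cdot)+\varepsilon^{-1}(\varphi,\cdot)$ is an isomorphism $W^{1,p}\to(W^{1,p'})^*$.

Fix $2<p<\min(p_0,4)$, define $r$ by $\frac1r=\frac12-\frac1p$, and set
$$X:=W_D^{1,p}(\Omega;\mathbb R^2)\times W^{1,p}(\Omega),\qquad Y:=\big(W_D^{1,p'}(\Omega;\mathbb R^2)\times W^{1,p'}(\Omega)\big)^* .$$
Then $X\subset V$ and $Y\subset V^*$. The embeddings
$$H^1\subset L^r,\qquad W^{1,p}\subset L^\infty,\qquad W^{1,p'}\subset L^{r/2} \tag{4.1}$$
are compact. Since $r/2$ is conjugate to $p/2$, we have $L^{p/2}\subset(W^{1,p'})^*$. Since $p<4$, the trace theorem gives $Q\subset(W_D^{1,p'})^*$.

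**Corollary 4.4.** *In this planar setting, every solution of $(\mathrm{EL}^\gamma)$, and in particular every optimal state, belongs to $X^M$ and satisfies $0\le\varphi^i\le1$ and $\|u^i\|_{1,p}\le c\|q^i\|_{\Gamma_N}$.*

*Proof.* Lemma 4.1 gives $0\le\varphi^i\le1$, so (R1) applies to (2.3). Consequently $h^i\in L^{p/2}$, and (R2) applied to (2.4) gives $\varphi^i\in W^{1,p}$. In both cases, the $W^{1,p}$-solution coincides with the given one by uniqueness in $H^1$. $\square$

## 5. The Linearized Problem

Let $\bar{\mathbf u}$ solve $(\mathrm{EL}^\gamma)$. By Corollary 4.4,
$$\sigma^i:=2(1-\kappa)\bar\varphi^i\,\mathbb Ce(\bar u^i)\in L^p,\quad m^i:=(1-\kappa)\,\mathbb Ce(\bar u^i):e(\bar u^i)\in L^{p/2},\quad n^i:=3\gamma\big[(\bar\varphi^i-\bar\varphi^{i-1})^+\big]^2\in L^\infty .$$
The operator of the linearized system of [15, Section 5] is $\mathcal A=\mathcal D+\mathcal K_1+\mathcal K_2$. For a direction $\mathbf u=(u,\varphi)$, whose initial phase field is taken to be zero, and a test function $\mathbf v=(v,\psi)$, its parts are
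$$\begin{aligned}\langle\mathcal D\mathbf u,\mathbf v\rangle&:=\sum_{i=1}^M\Big[\big(g(\bar\varphi^i)\mathbb Ce(u^i),e(v^i)\big)+G_c\varepsilon(\nabla\varphi^i,\nabla\psi^i)+\frac{G_c}{\varepsilon}(\varphi^i,\psi^i)\Big],\\ \langle\mathcal K_1\mathbf u,\mathbf v\rangle&:=\sum_{i=1}^M\big(\varphi^i\sigma^i,e(v^i)\big),\\ \langle\mathcal K_2\mathbf u,\mathbf v\rangle&:=\sum_{i=1}^M\big(\sigma^i:e(u^i)+m^i\varphi^i+n^i(\varphi^i-\varphi^{i-1}),\psi^i\big).\end{aligned}$$
The Fredholm property on $V^M$ is due to [15]. We also need it on $X^M$, where the state equation is differentiable; for differentiability in spaces of this kind, see also [10, 11].

**Lemma 5.1.** *The operator $\mathcal A$ is Fredholm of index zero both from $V^M$ to $(V^*)^M$ and from $X^M$ to $Y^M$. If it is injective on $V^M$, it is an isomorphism in both settings.*

*Proof.* The operator $\mathcal D$ is an isomorphism in the first setting by the Lax-Milgram lemma, and in the second by (R1) and (R2). Hölder's inequality gives
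$$\begin{aligned}|\langle\mathcal K_1\mathbf u,\mathbf v\rangle|&\le c\|\varphi\|_{0,r}\|v\|_{1,2},&\qquad|\langle\mathcal K_2\mathbf u,\mathbf v\rangle|&\le c\|\mathbf u\|_{V^M}\|\psi\|_{0,r},\\ |\langle\mathcal K_1\mathbf u,\mathbf v\rangle|&\le c\|\varphi\|_{0,\infty}\|v\|_{1,p'},&\qquad|\langle\mathcal K_2\mathbf u,\mathbf v\rangle|&\le c\|\mathbf u\|_{X^M}\|\psi\|_{0,r/2}.\end{aligned}$$
In either setting, $\mathcal K_1$ thus factors through one of the compact embeddings (4.1), and $\mathcal K_2$ through the adjoint of one. Both operators are compact, which proves the first claim. The second follows since $X\subset V$. $\square$

## 6. First Order Necessary Conditions for (NLP$^\gamma$)

**Theorem 6.1.** *Let $d=2$ and let $\Omega\cup\Gamma_N$ be Gröger-regular. Let $(\bar q,\bar{\mathbf u})$ be a local minimizer of (NLP$^\gamma$) at which $\mathcal A$ is injective on $V^M$. Then there is a unique $\bar{\mathbf z}=(\bar z,\bar\zeta)\in V^M$ with*
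$$\langle\mathcal A^*\bar{\mathbf z},\mathbf v\rangle=\sum_{i=1}^M(\bar u^i-u_d^i,v^i)\qquad\forall\,\mathbf v=(v,\psi)\in V^M, \tag{6.1}$$
*and it satisfies $\alpha\bar q^i+\bar z^i=0$ on $\Gamma_N$ for $i=1,\dots,M$.*

*Proof.* By Lemma 5.1, equation (6.1) has exactly one solution. Write (2.3) and (2.4), for all $i$, as $F(\mathbf u)=\mathcal Bq$, where $\langle\mathcal Bq,\mathbf v\rangle:=\sum_i(q^i,v^i)_{\Gamma_N}$. Since $W^{1,p}\subset L^\infty$, the maps
$$\mathbf u\mapsto g(\varphi^i)\mathbb Ce(u^i)\in L^p,\qquad \mathbf u\mapsto h^i\in L^{p/2}$$
are continuously differentiable on $X^M$. Hence so is $F:X^M\to Y^M$, and its derivative $F'(\bar{\mathbf u})=\mathcal A$ is invertible by Lemma 5.1.

Given $\delta q\in Q^M$, the inverse function theorem provides, for small $|t|$, a $C^1$ curve $\mathbf u(t)\in X^M$ with $\mathbf u(0)=\bar{\mathbf u}$ and $F(\mathbf u(t))=\mathcal B(\bar q+t\,\delta q)$. Its velocity $\dot{\mathbf u}$ at $t=0$ solves $\mathcal A\dot{\mathbf u}=\mathcal B\,\delta q$. The pairs $(\bar q+t\,\delta q,\mathbf u(t))$ are feasible, so the derivative of $J$ along them vanishes at $t=0$. Using (6.1), we obtain
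$$0=\langle\mathcal A^*\bar{\mathbf z},\dot{\mathbf u}\rangle+\alpha\sum_{i=1}^M(\bar q^i,\delta q^i)_{\Gamma_N}=\sum_{i=1}^M(\bar z^i+\alpha\bar q^i,\delta q^i)_{\Gamma_N}.$$
As $\delta q$ is arbitrary, the assertion follows. $\square$
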